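\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}

\title{Bounding the Gaussian Approximation Error in Diffusion Models with a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler replaces each exact reverse transition, which is a Gaussian mixture, by a single Gaussian. Zhang, Yin, Li and Xie justified this with two $L^1$ error bounds, one for short steps and one for steps near the singular time $t=1$. We derive both from one two-line estimate. The inequality $e^a\ge 1+a$ shows that the mixture is nowhere much smaller than the Gaussian, and this suffices because the two have the same mass. The estimate needs no truncation, Taylor remainder or information inequality, and no Gaussian integral other than the total mass. It raises the exponent in both bounds from $1/2$ to the optimal value $2$, with explicit constants and no restriction on the step size.
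\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho} generate data by undoing a noising process one step at a time. The exact law $p(x_s|x_t)$ of a step from time $t$ back to time $s$ is not Gaussian, yet the sampler draws from a Gaussian $\tilde p(x_s|x_t)$. The error of this substitution is
\begin{equation}\label{eq:err}
\Err=\int_{\mathbb R^d}|p(x_s|x_t)-\tilde p(x_s|x_t)|\,dx_s .
\end{equation}

The main theoretical result of Zhang et al.\ \cite[Propositions 1 and 2]{zhang} controls $\Err$ by the standard deviation $\sigma_{s|t}$ of the Gaussian step and by the signal level $\alpha_s$. It has two parts:
\begin{itemize}
\item[(A)] Every $s\in(0,1)$ admits $\tau\in(s,1)$ and $C>0$ with $\Err<C\sqrt{\sigma_{s|t}}$ whenever $s<t\le\tau$.
\item[(B)] There are $\nu\in(0,1)$ and $C>0$ with $\Err<C\sqrt{\alpha_s}$ whenever $\nu\le s<t\le1$.
\end{itemize}
After four lemmas, the two parts are proved separately. Each proof cuts $\mathbb R^d$ into a ball and its complement, expands the ratio $p/\tilde p$ on the ball, and applies Chebyshev's inequality outside. The cut is made because $p/\tilde p$ is unbounded above.

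In this paper, we observe that no upper bound on this ratio is needed. Two probability densities are close in $L^1$ as soon as their ratio is nowhere much less than $1$. In suitable coordinates, such a lower bound takes one line:
\[
\frac{p}{\tilde p}=\sum_i w_i\,e^{z\cdot u_i-|u_i|^2/2}\ \ge\ 1-\frac12\sum_i w_i|u_i|^2,
\qquad\text{since }\sum_i w_iu_i=0 .
\]
Parts (A) and (B) follow together, with squares in place of the square roots.

Both ingredients are known. The displayed inequality is the linearized form of a Jensen bound for Gaussian mixtures \cite{wu,reeves}, and one-sided ratio bounds have been used to analyze diffusion samplers \cite{aghapour}. Our contribution is to show that these two observations alone prove the theorem of \cite{zhang}, and do so at the optimal order.

\section{Related Work}

\subsection{Gaussian approximation of reverse steps}
Gaussian reverse steps were adopted by Sohl-Dickstein et al.\ \cite{sohl} and Ho et al.\ \cite{ho}. Kingma et al.\ \cite{kingma} express the Kullback--Leibler (KL) divergence between two such steps through the increment of the signal-to-noise ratio. We use their notation, and the same increment appears in our bound. Zhang et al.\ \cite{zhang} prove (A) and (B), and remark that another truncation radius improves the exponents, to $2/3$ in the case of (A). We know of no later paper devoted to reproving these statements. However, textbook tools already shorten their proof considerably, so Section~\ref{sec:compare} compares our argument with those routes as well.

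\subsection{Lower bounds on density ratios}
Wu and Yang \cite[proof of Lemma 9]{wu} use Jensen's inequality to show that a centered location mixture of unit Gaussians on the line, with mixing variance $v$, is at least $e^{-v/2}$ times the standard Gaussian density. Reeves and Pfister \cite[Appendix A]{reeves} use the multivariate version in their study of diffusion sampling. In both works the bound controls a denominator inside a $\chi^2$ estimate.

The work closest to ours in method is that of Aghapour and Bayraktar \cite[Lemma 2 and Appendix C.2]{aghapour}. They write a total variation distance as the expectation of $(1-\rho)_+$ for a density ratio $\rho$, and bound $\log\rho$ from below at every point. Their argument first removes a common Gaussian noise and then estimates two factors of $\rho$, one of which compares a mixture with its mean-matched Gaussian. We apply the same one-sided strategy directly to the conditional densities in Eq.~\ref{eq:err}. There is then no noise to remove and only one factor to estimate.

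\section{Method}
We proceed in three stages: 1) we fix the notation; 2) we state one error bound and read off (A) and (B); 3) we examine the two ends of the time interval. The propositions and corollaries are proved in Appendix~\ref{sec:proofs}, without appeal to any cited result.

\subsection{Preliminaries}
The setting is that of \cite{zhang}. The initial point $x_0$ is drawn uniformly from samples $y_1,\dots,y_N\in\mathbb R^d$, and we put $R=\max_i|y_i|$. The signal level $\alpha_t$ decreases from $\alpha_0=1$ to $\alpha_1=0$. The decrease is strict, as it must be for the densities in Eq.~\ref{eq:err} to exist. For $0<s<t\le1$, set
\[
\sigma_t^2=1-\alpha_t^2,\qquad
\alpha_{t|s}=\frac{\alpha_t}{\alpha_s},\qquad
\sigma_{t|s}^2=1-\alpha_{t|s}^2,\qquad
\sigma_{s|t}=\frac{\sigma_{t|s}\,\sigma_s}{\sigma_t}.
\]
Both $\alpha_s$ and $\sigma_{s|t}$ lie in $(0,1]$.

The forward process is Markov, with $x_s|x_0\sim\Nor(\alpha_sx_0,\sigma_s^2I)$ and $x_t|x_s\sim\Nor(\alpha_{t|s}x_s,\sigma_{t|s}^2I)$. Fix $x_t\in\mathbb R^d$. The posterior weights, mean and variance of $x_0$ are
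\[
w_i=\frac{\Nor(x_t;\alpha_ty_i,\sigma_t^2I)}{\sum_j\Nor(x_t;\alpha_ty_j,\sigma_t^2I)},\qquad
\bar y=\sum_iw_iy_i,\qquad
V=\sum_iw_i|y_i-\bar y|^2 .
\]
The exact reverse step (see Lemma~\ref{lem:bayes}) and its Gaussian approximation are
\begin{equation}\label{eq:kernels}
p(x_s|x_t)=\sum_iw_i\,\Nor\big(x_s;\mu(y_i),\sigma_{s|t}^2I\big),\qquad
\tilde p(x_s|x_t)=\Nor\big(x_s;\mu(\bar y),\sigma_{s|t}^2I\big),
\end{equation}
where
\begin{equation}\label{eq:mu}
\mu(y)=\frac{\alpha_{t|s}\sigma_s^2}{\sigma_t^2}\,x_t+\frac{\alpha_s\sigma_{t|s}^2}{\sigma_t^2}\,y .
\end{equation}

\subsection{A single error bound}
Let $\lambda$ be the coefficient of $y$ in Eq.~\ref{eq:mu}, divided by $\sigma_{s|t}$. Thus
\begin{equation}\label{eq:lambda}
\lambda=\frac{\alpha_s\,\sigma_{s|t}}{\sigma_s^2},\qquad
\lambda^2=\frac{\alpha_s^2-\alpha_t^2}{\sigma_s^2\sigma_t^2}=\frac{\alpha_s^2}{\sigma_s^2}-\frac{\alpha_t^2}{\sigma_t^2},
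\end{equation}
so $\lambda^2$ is the signal-to-noise ratio gained during the step.

\begin{Proposition}[\textbf{Upper Bound in Terms of $\lambda$}]\label{prop:upper}
For all $0<s<t\le1$ and $x_t\in\mathbb R^d$, we have $\Err\le\lambda^2V$.
\end{Proposition}

Since $\lambda$ contains both $\sigma_{s|t}$ and $\alpha_s$ as factors, short steps and steps near $t=1$ need no separate treatment.

\begin{Corollary}[\textbf{Upper Bounds in Terms of $\sigma_{s|t}$ and $\alpha_s$}]\label{cor:main}
Let $\nu\in(0,1)$ and $C_\nu=1+R^2/\sigma_\nu^4$. For all $\nu\le s<t\le1$ and $x_t\in\mathbb R^d$,
\[
\Err<C_\nu\,\sigma_{s|t}^2\le C_\nu\sqrt{\sigma_{s|t}}
\qquad\text{and}\qquad
\Err<C_\nu\,\alpha_s^2\le C_\nu\sqrt{\alpha_s}.
\]
\end{Corollary}

The first bound with $\nu=s$ gives (A), for every choice of $\tau$. The second gives (B), for every choice of $\nu$. The constants are uniform in $x_t$ and depend on the data only through $R$. This recovers the theorem of \cite{zhang} in full, including the improvements mentioned in its remark.

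The next statement is not needed for (A) or (B). It shows that the short proof gives the correct order in $\lambda$.

\begin{Proposition}[\textbf{Lower Bound in Terms of $\lambda$}]\label{prop:lower}
If $2\lambda R\le1$, then $\Err\ge\lambda^2V/(4d)$.
\end{Proposition}

For the rest of this section, assume that $\alpha_t$ is continuous and that the samples are not all equal. Fix $s$ and the value of $x_t$, and let $t\downarrow s$. Then $\lambda\to0$ while $V$ has a positive limit, so $\Err$ has exact order $\sigma_{s|t}^2$. The exponent $2$ in the first bound of Corollary~\ref{cor:main} therefore cannot be raised.

\subsection{Behavior at the singular times}

\subsubsection{The endpoint $t=1$}
At $t=1$ we have $w_i=1/N$, $\sigma_{s|1}=\sigma_s$ and $\lambda=\alpha_s/\sigma_s$. Hence $\bar y$ and $V$ are the mean and variance of the data set, and $p(x_s|x_1)$ is the marginal density $p_s$ of $x_s$. Proposition~\ref{prop:upper} becomes
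\[
\big\|p_s-\Nor(\alpha_s\bar y,\sigma_s^2I)\big\|_{L^1}\le\frac{\alpha_s^2}{\sigma_s^2}\,V .
\]
This Gaussian is the law of the first SingDiffusion step \cite{zhang} when the mean is predicted exactly. By Proposition~\ref{prop:lower}, its error has exact order $\alpha_s^2$ as $s\to1$. So the exponent $2$ in the second bound of Corollary~\ref{cor:main} is also optimal.

\subsubsection{The endpoint $s=0$}
The constant $C_\nu$ blows up as $\nu\to0$, and this is unavoidable for a bound that covers all step sizes. Take $d=1$, samples $\pm1$ and $x_t=0$. The variable $z=x_s/\sigma_{s|t}$ has law $\frac12\Nor(\lambda,1)+\frac12\Nor(-\lambda,1)$ under $p$, and law $\Nor(0,1)$ under $\tilde p$. Let $s\to0$ with $t$ fixed, so that $\lambda\to\infty$ by Eq.~\ref{eq:lambda}. The probability of $\{|z|<\lambda/2\}$ tends to $0$ under $p$ and to $1$ under $\tilde p$. Thus $\Err\to2$, although $\sigma_{s|t}\to0$.

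\section{Comparison of Proofs}\label{sec:compare}
Table~\ref{tab:compare} lists the original proof and the shortest alternatives we know. The three middle rows are routine applications of standard tools. All five start from Eq.~\ref{eq:kernels}, and we write $u_i=\lambda(y_i-\bar y)$.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\caption{Tools used by each proof, and the resulting exponent of $\sigma_{s|t}$ and $\alpha_s$.}
\label{tab:compare}
\begin{tabular}{l|p{9cm}|c}
\hline
Route & Tools & Exponent\\
\hline
Zhang et al.\ \cite{zhang} & Four lemmas, two truncations, Chebyshev's inequality, Taylor remainders & $1/2$\\
KL divergence & Convexity of KL, the Gaussian KL formula, Pinsker's inequality & $1$\\
Componentwise & Triangle inequality, reduction to one dimension, distance between shifted Gaussians & $1$\\
$\chi^2$ divergence & Cauchy--Schwarz, Gaussian exponential moments, a Taylor remainder & $2$\\
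\hline
This paper & $e^a\ge1+a$, and $\int p=\int\tilde p=1$ & $2$\\
\hline
\end{tabular}
\end{table}

The KL route bounds the divergence by $\lambda^2V/2$, using the formula in \cite{kingma}, and concludes that $\Err\le\lambda\sqrt V$. The componentwise route gives $\Err\le\sqrt{2/\pi}\sum_iw_i|u_i|$. Both are brief once their tools are granted, and both imply (A) and (B). Neither exploits $\sum_iw_iu_i=0$, so both lose one order. The $\chi^2$ route recovers that order by expanding the right side of $\Err^2\le\sum_{i,j}w_iw_j(e^{u_i\cdot u_j}-1)$, which comes from the identity of Ingster and Suslina \cite{ingster}.

Each of these three routes requires computing a distance or divergence between Gaussian laws. In our proof, the dependence of the ratio bound on $x_s$ cancels before any integration, and what remains is to integrate a constant against $\tilde p$.

\section{Conclusion}
The exact reverse step of a diffusion model is everywhere at least $1-\lambda^2V/2$ times its Gaussian approximation. This consequence of $e^a\ge1+a$ yields both error bounds of Zhang et al., treats $t=1$ like any other time, and gives the optimal exponents.

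\appendix
\section{Proofs}\label{sec:proofs}

The mixture formula is standard \cite{ho,kingma} and belongs to the setup of \cite{zhang}. We verify it only to keep the paper self-contained.

\begin{Lemma}\label{lem:bayes}
For $0<s<t\le1$, the conditional density of $x_s$ given $x_t$ is the mixture in Eq.~\ref{eq:kernels}.
\end{Lemma}

\paragraph{Proof:}
Put $k=\alpha_{t|s}$, $a=x_s-\alpha_sy_i$ and $b=x_t-\alpha_ty_i$. Since $\sigma_t^2=\sigma_{t|s}^2+k^2\sigma_s^2$, completing the square gives
\[
\frac{|a|^2}{\sigma_s^2}+\frac{|b-ka|^2}{\sigma_{t|s}^2}
=\frac{|b|^2}{\sigma_t^2}+\frac{|a-k\sigma_s^2b/\sigma_t^2|^2}{\sigma_{s|t}^2}.
\]
Here $b-ka=x_t-kx_s$ and $a-k\sigma_s^2b/\sigma_t^2=x_s-\mu(y_i)$. Together with $\sigma_s\sigma_{t|s}=\sigma_t\sigma_{s|t}$, this shows that
\[
p(x_s,x_t\,|\,x_0=y_i)=\Nor(x_t;\alpha_ty_i,\sigma_t^2I)\,\Nor\big(x_s;\mu(y_i),\sigma_{s|t}^2I\big).
\]
Average over $i$ and divide by the density of $x_t$. We never divide by $\alpha_t$, so $t=1$ is included. \hfill$\square$

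\bigskip
\noindent\textbf{Proposition~\ref{prop:upper}.} \emph{For all $0<s<t\le1$ and $x_t\in\mathbb R^d$, we have $\Err\le\lambda^2V$.}

\paragraph{Proof:}
Put $z=(x_s-\mu(\bar y))/\sigma_{s|t}$ and $u_i=\lambda(y_i-\bar y)$. Then $(x_s-\mu(y_i))/\sigma_{s|t}=z-u_i$ and $\sum_iw_iu_i=0$. By Eq.~\ref{eq:kernels} and $e^a\ge1+a$, at every $x_s$,
\[
\frac{p}{\tilde p}=\sum_iw_i\,e^{z\cdot u_i-|u_i|^2/2}
\ \ge\ \sum_iw_i\Big(1+z\cdot u_i-\frac{|u_i|^2}{2}\Big)=1-\frac{\lambda^2V}{2}.
\]
Since $p$ and $\tilde p$ both have mass one, the positive and negative parts of $\tilde p-p$ have equal integrals. Hence
\[
\Err=2\int(\tilde p-p)_+\,dx_s\ \le\ \lambda^2V\int\tilde p\,dx_s=\lambda^2V. \tag*{$\square$}
\]

\bigskip
\noindent\textbf{Corollary~\ref{cor:main}.} \emph{If $0<\nu\le s<t\le1$, then $\Err<C_\nu\sigma_{s|t}^2\le C_\nu\sqrt{\sigma_{s|t}}$ and $\Err<C_\nu\alpha_s^2\le C_\nu\sqrt{\alpha_s}$.}

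\paragraph{Proof:}
We have $V=\sum_iw_i|y_i|^2-|\bar y|^2\le R^2$ and $\sigma_s\ge\sigma_\nu$. Proposition~\ref{prop:upper} and Eq.~\ref{eq:lambda} give
\[
\Err\le\frac{R^2}{\sigma_\nu^4}\,\alpha_s^2\,\sigma_{s|t}^2<C_\nu\,\alpha_s^2\,\sigma_{s|t}^2 .
\]
Both claims follow because $\alpha_s,\sigma_{s|t}\in(0,1]$. \hfill$\square$

\medskip
This completes the proof of (A) and (B). It remains to prove the optimality statement.

\bigskip
\noindent\textbf{Proposition~\ref{prop:lower}.} \emph{If $2\lambda R\le1$, then $\Err\ge\lambda^2V/(4d)$.}

\paragraph{Proof:}
Keep $z$ and $u_i$ as above, and note that $|u_i|\le2\lambda R\le1$. The law of $z$ is $\Nor(0,I)$ under $\tilde p$ and $\sum_iw_i\Nor(u_i,I)$ under $p$. Let $f(z)=\frac1d\sum_{k=1}^d\cos z_k$, so that $|f|\le1$. A standard normal variable $G$ satisfies $\mathbb E\cos(G+a)=e^{-1/2}\cos a$. Moreover, $1-\cos a\ge a^2/2-a^4/24\ge11a^2/24$ for $|a|\le1$. Therefore
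\[
\Err\ \ge\ \int f(z)\,(\tilde p-p)\,dx_s
=\frac{e^{-1/2}}{d}\sum_iw_i\sum_{k=1}^d(1-\cos u_{i,k})
\ \ge\ \frac{11}{24\sqrt e}\cdot\frac{\lambda^2V}{d}\ \ge\ \frac{\lambda^2V}{4d}. \tag*{$\square$}
\]

\medskip
\noindent\textit{Remark.} The proofs do not use that the data set is finite. With posterior expectations in place of the weighted sums, Proposition~\ref{prop:upper} holds for every data distribution with a finite second moment. Corollary~\ref{cor:main} and Proposition~\ref{prop:lower} hold for every distribution supported in $\{|y|\le R\}$.

\end{document}
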